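# Optimal Fixed-Parameter Approximation of Every Max-CSP with Cardinality Constraint, Assuming PIH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Γ be a finite set of nonnegative rational-valued functions over a finite domain. Max-CSP(Γ)-CC asks to maximize a weighted sum of constraints from Γ while giving a nonzero value to at most $K$ variables. We define a computable algebraic number $\alpha(\Gamma)$ and show that, for every fixed $\epsilon>0$, the ratio $\alpha(\Gamma)-\epsilon$ can be achieved in time $f(K)\cdot N^{O(1)}$. Under the Parameterized Inapproximability Hypothesis (PIH), which follows from the Exponential Time Hypothesis, no ratio above $\alpha(\Gamma)$ can be achieved in such time. If PIH fails, the optimum value can be estimated to any fixed relative accuracy in such time, for every Γ. Already for Boolean predicates, $\alpha(\Gamma)$ takes the values $\frac12$ and $\frac47$ and can be irrational.

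## 1 Introduction

Let $D$ be a finite domain with $0\in D$ and $D^*=D\setminus\{0\}\neq\emptyset$. A *language* Γ is a finite nonempty set of functions $P:D^{r_P}\to\mathbb Q_{\ge0}$ with $r_P\ge1$, none of them identically zero. A constraint consists of a function from Γ, a tuple of distinct variables (its *scope*), and a nonnegative rational weight. Negations and repeated variables can be modeled by enlarging Γ. The *value* of an assignment is the weighted sum of the values of the constraints, and its *size* is the number of nonzero variables. In Max-CSP(Γ)-CC, we are given a set of constraints and an integer $K\ge1$, and we seek an assignment of size at most $K$ with maximum value. We denote this value by $\mathrm{Opt}_K$.

The best known examples come from satisfiability. Sviridenko [24] achieved the ratio $1-e^{-1}$ for clauses of arbitrary length and asked whether short clauses are easier. Bläser and Manthey [3] showed that they are for Max-2SAT-CC. Their 0.6603-approximation treats *pure* clauses, whose literals have equal signs, differently from *mixed* ones. The ratio has since been raised to about 0.929 by Raghavendra and Tan [22], and Austrin and Stanković [1] proved a numerically matching Unique Games hardness.

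Bläser and Manthey also point out that these problems are natural from the viewpoint of parameterized complexity. We study how the type of the constraints determines the approximation ratio when $K$ is the parameter. An *FPT algorithm* runs in time $f(K)\cdot N^{O(1)}$, where $f$ is computable and $N$ is the input length. All algorithms in this paper are deterministic.

Two extremes are known. On the one hand, there are parameterized approximation schemes for Max $K$-Vertex Cover (Marx [19]) and for classes of formulas that include those of bounded clause length [12, 13, 16]. On the other hand, the constraint $x\wedge y$ gives Densest $K$-Subgraph, which has no constant-factor FPT approximation under Gap-ETH (Chalermsook et al. [6]). The closest earlier work is by Kar, Saha, and Sahu [14]. They prove a dichotomy for Boolean languages concerning *efficient* approximation schemes, in which the exponent of $N$ does not depend on $\epsilon$. The decision version was studied by Bulatov and Marx [5].

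These results leave open which ratio is possible when there is no scheme. For polynomial time and without a cardinality constraint, Raghavendra [21] answered this question under the Unique Games Conjecture: one algorithm is optimal for every language. To our knowledge, no such theorem was known in the present setting.

Our lower bound uses the Parameterized Inapproximability Hypothesis of Lokshtanov et al. [18], in the following form. A *2-CSP* consists of a graph on $d$ vertices, an alphabet Σ, and a set of allowed pairs of labels for each edge.

**PIH.** *For some $\delta_0>0$, no FPT algorithm with parameter $d$ distinguishes satisfiable 2-CSPs from those in which every labeling satisfies at most a fraction $1-\delta_0$ of the edges.*

Guruswami et al. [11] proved that the Exponential Time Hypothesis implies PIH.

### 1.1 New Results

Assuming PIH, we determine the FPT approximation threshold of Max-CSP(Γ)-CC for every language over every finite domain. It is the value $\alpha(\Gamma)$ of a finite-dimensional game (Section 2).

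First, we give one algorithm that achieves the ratio $\alpha(\Gamma)-\epsilon$ for every Γ, in time $f(K,\epsilon)\cdot N^{O(1/\epsilon^3)}$ (Theorem 1). This needs no hypothesis. Since the exponent depends on $\epsilon$, it does not subsume the efficient schemes of [14].

Second, under PIH, no FPT algorithm achieves a ratio above $\alpha(\Gamma)$, even if it only has to estimate $\mathrm{Opt}_K$ (Theorem 2). For this statement, PIH is necessary for each single language with $\alpha(\Gamma)<1$ (Theorem 3).

Third, we evaluate the threshold for some Boolean languages (Section 5). For Boolean predicates, it is either 0 or at least $\frac12$. The distinction between pure and mixed clauses reappears when a clause is guarded by a variable:

| constraint | $\alpha$ |
|---|---|
| $x\wedge(y\vee z)$ | $0$ |
| $x\wedge(\overline y\vee\overline z)$ | $1$ |
| $x\wedge(y\vee\overline z)$ | $1/2$ |
| $x\wedge(y\vee\overline{z_1}\vee\overline{z_2})$ | $4/7$ |
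| $x\wedge(y\vee\overline{z_1}\vee\overline{z_2}\vee\overline{z_3})$ | $0.638\ldots$ (irrational) |

## 2 The Threshold α(Γ)

Fix Γ. Hidden constants may depend on it. Let $r$ be its largest arity, and let $P_{\min}$ and $P_{\max}$ be the smallest and largest positive values taken by its functions. The *support* $\operatorname{supp}y$ of a tuple or an assignment is the set of places where it is nonzero.

We call $P$ *0-valid* if $P(0,\dots,0)>0$. A position $i$ of $P$ is *active* if $P(y)>0$ for some $y$ with $\operatorname{supp}y\subseteq\{i\}$, and *passive* otherwise. Thus all positions of a 0-valid function are active. A variable is *active in a constraint* if it occupies an active position.

The language Γ is *anchored* if, for every $P\in\Gamma$ that is not 0-valid, $P(y)>0$ implies that $y$ is nonzero at some active position. If Γ is not anchored, we set $\alpha(\Gamma)=0$. In the rest of this section, Γ is anchored.

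The idea of the definition is as follows. An FPT algorithm can locate one part of an optimum solution, the global part. Of the remaining local part, it can find only isomorphic copies, but as many as it likes. In these copies, it loses the help of some passive variables, which remain hidden.

A *pattern* is a triple $\pi=(P,\sigma,\rho)$, where $P\in\Gamma$, $P(\sigma)>0$, and $\rho$ gives each position in $\operatorname{supp}\sigma$ one of the roles $\mathsf G$ (global), $\mathsf L$ (local), or $\mathsf H$ (hidden). We admit only two kinds of patterns.

- In a *global* pattern, all roles are $\mathsf G$.
- In a *local* pattern, $P$ is not 0-valid, and all active positions in $\operatorname{supp}\sigma$ have role $\mathsf L$. There is at least one such position.

The *ideal value* of $\pi$ is $I_\pi=P(\sigma)$.

A *channel* $p$ assigns to each $a\in D^*$ a probability distribution $p_a$ on $D$. For two channels $p$ and $t$, let $V_\pi(p,t)=\mathbb E\,P(Y)$, where the coordinates of $Y$ are independent and

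- $Y_i\sim p_{\sigma_i}$ if $\rho(i)=\mathsf G$,
- $Y_i\sim t_{\sigma_i}$ if $\rho(i)=\mathsf L$,
- $Y_i=0$ at all other positions.

For a vector $w\ge0$ of pattern weights and a strictly positive probability vector $c$ on $D^*$, put

$$\mathrm{Glob}(p)=\sum_{\pi\text{ global}}w_\pi V_\pi(p,t),\qquad \mathrm{Loc}(p,t)=\sum_{\pi\text{ local}}w_\pi V_\pi(p,t),\qquad |t|_c=\sum_{a\in D^*}c_a\bigl(1-t_a(0)\bigr).$$

The first sum does not depend on $t$. We define

$$\Phi(w,c)=\sup_{p,\,t:\ |t|_c>0}\left(\mathrm{Glob}(p)+\frac{\mathrm{Loc}(p,t)}{|t|_c}\right),\qquad \alpha(\Gamma)=\inf\Bigl\{\Phi(w,c):\sum_\pi w_\pi I_\pi=1\Bigr\}.\tag{1}$$

The division by $|t|_c$ expresses that we can afford more copies if each of them has fewer nonzero variables.

Let $c_{\min}=\min_ac_a$. In a local pattern, $P(Y)$ vanishes unless some position with role $\mathsf L$ is nonzero. Hence

$$V_\pi(p,t)\le \frac{rP_{\max}}{c_{\min}}\cdot|t|_c ,\tag{2}$$

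and $\Phi$ is finite. The bound (2) remains true if we put arbitrary values at the hidden positions.

**Proposition 1.** *The number $\alpha(\Gamma)$ lies in $[0,1]$, is algebraic, and can be computed from Γ. It is positive if and only if Γ is anchored.*

*Proof.* Let Γ be anchored. Putting all weight on a global pattern whose $\sigma$ maximizes $P$ shows $\alpha(\Gamma)\le1$. The identity channel $p$ gives every global pattern its ideal value. If all $p_a$ and $t_a$ are uniform on $D$, then every local pattern has $V_\pi\ge|D|^{-r}P_{\min}$. One of the two kinds carries at least half of $\sum w_\pi I_\pi$, so $\alpha(\Gamma)\ge P_{\min}/(2|D|^rP_{\max})$. Finally, (1) is a first-order definition over the ordered field of reals with rational coefficients. Tarski's quantifier elimination gives the remaining claims. □

## 3 An (α(Γ) − ε)-Approximation Algorithm

We may assume that Γ is anchored and $0<\epsilon<1$. We write $\alpha=\alpha(\Gamma)$ and $\gamma=\epsilon^3/(4r)$. The algorithm is shown in Figure 1. Patterns and channels occur only in its analysis.

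```
SEARCH (C, K, ε)
Input:   Constraints C, integer K ≥ 1, accuracy ε.
Output:  Assignment of size at most K.

1: Compute the sparse instance C' (Section 3.1).
2: Compute the set Z0 of candidate variables (Section 3.2).
3: for every set Y of at most 1/γ variables do
4:     Let Z be the set of variables reachable from Z0 ∪ Y
       along at most K arcs (Section 3.2).
5:     Try all assignments of size at most K with support in Z.
6: Return the assignment tried that has the largest value in C'.
```

**Fig. 1.** The algorithm

### 3.1 Sparsification

We use the theorem of Beck and Fiala [2]. Suppose we are given rational numbers and a family of index sets, with every index in at most $h$ sets. Then we can round each number up or down to an integer, in polynomial time, such that the sum over each set changes by at most $h$.

**Lemma 1.** *In polynomial time, we can compute an instance $C'$ on the same variables, a unit $u>0$, and an integer $\Delta=O(K^r/\epsilon)$ with the following properties.*

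1. *The values in $C$ and $C'$ of any assignment of size at most $K$ differ by at most $\epsilon\cdot\mathrm{Opt}_K$.*
2. *In $C'$, each variable is active in at most $\Delta$ constraints, at most $\Delta$ constraints are 0-valid, and all weights are in $\{u,2u,\dots,\Delta u\}$.*

*Proof.* Merge identical constraints and compute $B=\mathrm{Opt}_1$. Every function in Γ has an active position. So if $B=0$, then all weights are zero, and we take $C'$ empty. Let $B>0$.

Consider the $|D|$ assignments with support in $\{v\}$. Every constraint in which $v$ is active is positive under one of them. Thus these constraints have total weight at most $|D|B/P_{\min}$. Likewise, the 0-valid constraints have total weight at most $B/P_{\min}$.

For $P\in\Gamma$, a set $J$ of its positions, and a map $\tau$ from $J$ to the variables, let $W(P,\tau)$ be the total weight of the $P$-constraints whose scope agrees with $\tau$ on $J$. Each constraint contributes to at most $2^r$ of these sums. Put

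$$u=\frac{\epsilon B}{|\Gamma|\,(K+1)^r\,4^rP_{\max}} .$$

Round the weights to multiples of $u$ such that each $W(P,\tau)$ changes by at most $2^ru$, and delete the constraints of weight zero. Each of the total weights bounded above is a sum of at most $r|\Gamma|$ numbers $W(P,\tau)$. After rounding, it is therefore at most $\Delta u$, where $\Delta=\lceil |D|B/(uP_{\min})\rceil+r|\Gamma|2^r$. This gives the second property.

Let $y|_J$ be $y$ with all entries outside $J$ set to zero. By Möbius inversion, $P(y)=\sum_{J\subseteq\operatorname{supp}y}\hat P(y|_J)$ for a function $\hat P$ with $|\hat P|\le2^rP_{\max}$. Hence the value of an assignment $A$ is

$$\sum_{P\in\Gamma}\ \sum_J\ \sum_{\tau:J\to\operatorname{supp}A}\hat P(A\circ\tau)\cdot W(P,\tau),$$

where $A\circ\tau$ is extended by zeros. For $A$ of size at most $K$, there are at most $|\Gamma|(K+1)^r$ terms. So the rounding changes the value by at most $\epsilon B\le\epsilon\cdot\mathrm{Opt}_K$. □

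From now on, we work with $C'$ and denote its optimum by $\mathrm{Opt}'$.

### 3.2 Selecting the Candidate Variables

We draw an *arc* from $v$ to $v'$ if $v$ is active in a constraint that contains $v'$. All out-degrees are at most $r\Delta$.

A *piece* is a pair $(X,E)$, where $X$ is a nonempty set of at most $K$ variables and $E$ is a set of constraints that are not 0-valid, such that

- some variable of $X$ is active in each constraint of $E$, and
- $X$ is connected if we join any two of its variables that are active in a common constraint of $E$.

Altogether, $X$ and $E$ involve at most $s=K(1+r\Delta)$ variables. A *listing* is a piece together with an ordering $(v_1,v_2,\dots)$ of these variables. Its *type* is obtained by replacing each $v_i$ by $i$ in $X$ and $E$, keeping functions and weights. Within one type, we identify a listing with its tuple of variables.

Distinct tuples of the same type form a *sunflower* if they all agree on some set of indices, and their entries at the remaining indices form pairwise disjoint sets. The common entries are the *core*. The other entries of a tuple are its *petal*.

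Let $M=(K^2+2)s+1$. For each type, we scan all listings of this type. We *keep* a listing unless it forms a sunflower with $M$ listings kept earlier. The set $Z_0$ consists of all variables of kept listings and all variables of 0-valid constraints.

### 3.3 Analysis of the Approximation Ratio

Let $A^\star$ be an optimum assignment for $C'$ and $S$ its support. A constraint is *live* if it is positive under $A^\star$. Join two variables of $S$ if they are active in a common live constraint that is not 0-valid. This partitions $S$ into *components*.

Consider the iteration in which $Y$ consists of one variable from each component with more than $\gamma K$ variables. Let $G$ be the set of variables reachable from $S\cap(Z_0\cup Y)$ along arcs inside $S$, and let $L=S\setminus G$. Then $G\subseteq Z$, and $G$ is a union of components. If $L=\emptyset$, the algorithm tries $A^\star$ itself. So assume $L\ne\emptyset$. Every component in $L$ has at most $\gamma K$ variables, and in particular $\gamma K\ge1$.

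We assign a pattern $(P,\sigma,\rho)$ to each live constraint, where $P$ is its function and $\sigma$ is the restriction of $A^\star$ to its scope. If the constraint is 0-valid, or if a variable of $G$ is active in it, then all its variables from $S$ lie in $G$. We give it the global pattern.

In any other live constraint, some variable of $S$ is active, because Γ is anchored. All such variables lie in one component $X\subseteq L$. Let $E_X$ be the set of live constraints belonging to $X$ in this way. Then $(X,E_X)$ is a piece. Fix a listing of it. This listing was not kept, since $X\cap Z_0=\emptyset$. So it forms a sunflower with $M$ kept listings, which we call the *copies* of $X$. The core is contained in $Z_0$, so it meets $S$ only in variables of $G$. In a constraint of $E_X$, a position of $\operatorname{supp}\sigma$ gets

- role $\mathsf L$ if its variable is in $X$,
- role $\mathsf G$ if its variable is in the core, and
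- role $\mathsf H$ otherwise.

This is a local pattern.

Let $Q$ consist of $S$ and all variables of live constraints. It contains all cores, and $|Q|\le K+rK\Delta+r\Delta\le2s$. For each component $X\subseteq L$, we *reserve* $K$ copies such that all reserved petals are disjoint from each other and from $Q$. This can be done greedily. At any time, at most $(K^2+2)s<M$ variables are forbidden, while the $M$ petals of a sunflower are nonempty and disjoint.

**Lemma 2.** *Some assignment of size at most $K$ with support in $Z$ has value at least $(1-\epsilon)^{r+4}\,\alpha\cdot\mathrm{Opt}'$ in $C'$.*

*Proof.* Let $w_\pi$ be the total weight of the live constraints with pattern $\pi$. Then $\sum w_\pi I_\pi=\mathrm{Opt}'$. Put

$$c_a=(1-\epsilon)\cdot\frac{|\{v\in L:A^\star(v)=a\}|}{|L|}+\frac{\epsilon}{|D^*|}.$$

Since $\Phi$ is homogeneous in $w$, there are channels $p,t$ with $|t|_c>0$ and

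$$\mathrm{Glob}(p)+\mathrm{Loc}(p,t)/|t|_c\ \ge\ (1-\epsilon)\,\alpha\cdot\mathrm{Opt}'.\tag{3}$$

Let $\lambda=(1-\epsilon)^2/|t|_c$. We perform the following independent experiments.

- Each $v\in G$ gets the value 0 with probability $\epsilon$. Otherwise it gets a value drawn from $p_{A^\star(v)}$.
- For each component $X\subseteq L$, we make $\lceil\lambda\rceil$ *trials*. With probability $\lambda/\lceil\lambda\rceil$, a trial draws a value from $t_{A^\star(v)}$ independently for each $v\in X$. Otherwise it gives 0 to all of $X$.

The expected total number of nonzero values is at most

$$(1-\epsilon)|G|+\lambda\cdot\frac{|L|\cdot|t|_c}{1-\epsilon}\le(1-\epsilon)K .$$

We speak of *success* if this total is at most $K$. In that case, we build an assignment. The variables of $G$ keep their values. Each trial of $X$ that is not all zero is written to the image of $X$ in a reserved copy of its own. All other variables are 0. This assignment has size at most $K$ and support in $Z$. Without success, we take the zero assignment.

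We now define a collection of random *terms*. For each live constraint with a global pattern, the term is its weighted value under the values drawn for $G$, with zeros elsewhere. For each trial of $X$ and each constraint in $E_X$, the term is its weighted value with the trial's values at the $\mathsf L$-positions, the values drawn for $G$ at the $\mathsf G$-positions, and zeros elsewhere.

In case of success, our assignment has value at least the sum of all terms. Indeed, the terms of all-zero trials vanish, as Γ is anchored. Every other term is the weighted value of a constraint of $C'$, either a live one or one in a reserved copy. These constraints are distinct, since each constraint of a copy contains a variable from the petal of that copy. Moreover, the expected sum of all terms is at least

$$(1-\epsilon)^r\bigl(\mathrm{Glob}(p)+\lambda\cdot\mathrm{Loc}(p,t)\bigr).\tag{4}$$

It remains to account for failure. A term depends on at most $r$ experiments, and each experiment produces at most $\gamma K$ nonzero values. So these experiments produce at most $r\gamma K\le\epsilon K/2$ of them. The number produced by all other experiments has mean at most $(1-\epsilon)K$ and variance at most $\gamma K^2$. By Chebyshev's inequality, the probability of failure is at most $4\gamma/\epsilon^2\le\epsilon$, conditioned on any outcome of the experiments on which the term depends.

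Thus the expected value of our assignment is at least $1-\epsilon$ times (4). The lemma follows from (3) and the choice of $\lambda$. □

By Lemmas 1 and 2, the value of the output in $C$ is at least

$$(1-\epsilon)^{r+5}\alpha\cdot\mathrm{Opt}_K-\epsilon\cdot\mathrm{Opt}_K\ \ge\ \bigl(\alpha-(r+6)\epsilon\bigr)\cdot\mathrm{Opt}_K .$$

### 3.4 Estimating the Running Time

Here, "bounded" means bounded by a computable function of $K$ and $\epsilon$. The number of types is bounded. The set $X$ of a piece is reachable from any of its variables along at most $K$ arcs, and $E$ is chosen from at most $K\Delta$ constraints. So every variable belongs to $X$ in a bounded number of listings, and we can enumerate them.

The kept listings of one type contain no sunflower with $M+1$ members. By the argument of Erdős and Rado [8], there are at most $(s^2M)^s$ of them. To see this, note that a maximal family of pairwise disjoint tuples covers at most $sM$ variables. Every tuple has one of these variables at one of its at most $s$ indices. We fix the variable and the index and use induction on the length.

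Hence $Z_0$ and each $Z$ have bounded size, and each sunflower test involves a bounded number of listings. There are $N^{O(1/\gamma)}$ choices for $Y$. After rescaling $\epsilon$, we have proved the following theorem.

**Theorem 1.** *For every language Γ and every $\epsilon\in(0,1)$, Max-CSP(Γ)-CC can be approximated with ratio $\alpha(\Gamma)-\epsilon$ in time $f(K,\epsilon)\cdot N^{O(1/\epsilon^3)}$, for a computable function $f$.*

## 4 A Matching Lower Bound

We need instances in which the optimum can pay for the hidden positions, because they are shared by many local parts, while an algorithm cannot discover such sharing. We first obtain this effect for set systems.

### 4.1 A Gap Problem for Set Systems

**Lemma 3.** *Assume PIH and let $0<\eta<1$. Given an indexed family $\mathcal F$ of nonempty subsets of a set Ω and positive integers $k$ and $m$, no FPT algorithm with parameter $k+m$ distinguishes the following cases.*

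- *Yes: Some $U\subseteq\Omega$ with $|U|\le m$ contains $k$ members of $\mathcal F$.*
- *No: For every $U\subseteq\Omega$ with $|U|\le m/\eta$, at most $\eta k$ members $F$ satisfy $|F\cap U|\ge\eta|F|$.*

We reduce from a 2-CSP with vertex set $[d]$, edge set $E$, and alphabet Σ, in which either all edges or at most a fraction $\delta=\eta^3/2$ of them can be satisfied. Under PIH, this gap problem has no FPT algorithm. This is standard: pass to the projection game between edges and their endpoints, and repeat it a constant number of times. By Rao's theorem [23], the $h$-fold repetition of a projection game of value at most $1-\xi$ has value at most $(1-\xi/2)^{\Omega(\xi h)}$, independently of the alphabet.

As in Lin's reduction for Clique [17], we attach sums of encoded labels to the points of a grid. The difficulty is that $U$ need not contain one element per grid point. It may concentrate on a few grid points and use many labels there. We choose an encoding for which this does not pay.

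Logarithms are to base 2. Choose $q\ge2$, depending only on $d$ and $\eta$, with $32\log(q^d/\eta)\le\eta q$. Put

$$m=q^d,\qquad s=\lceil(m/\eta)^2\rceil,\qquad j=8\log(m/\eta).$$

Then $1\le j\le\eta q/4$, and in particular $q>4$. Let $\mathbb F$ be the smallest prime field with more than $q+4s+2\log|\Sigma|+2$ elements, and let $T=\max\{2s,\lceil\log_{|\mathbb F|}|\Sigma|\rceil\}$. Then $|\mathbb F|>2T$, and we regard $[q]$ as a subset of $\mathbb F$.

Let $\mathcal R$ be the space of polynomials in $\mathbb F[X]$ of degree less than $T$. We have $|\Sigma|\le|\mathcal R|\le|\mathbb F|^{2s}+|\mathbb F|\cdot|\Sigma|\le f(d)\cdot|\Sigma|^2$ for a computable $f$. We regard Σ as a subset of $\mathcal R$.

For a polynomial $g$ of degree less than $2T$ and $a\in[q]$, let $\psi_a(g)=g\bmod(X-a)^T$. The *line* of $g$ is the set $\{(a,\psi_a(g)):a\in[q]\}$. The proof of Lemma 3 rests on the following property of lines.

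**Lemma 4.** *Let $Q\subseteq[q]\times\mathcal R$ with $|Q|\le m/\eta$. We can assign to each $z\in Q$ a polynomial $g_z$ of degree less than $2T$ such that, for every $g$, at most $j$ points $z\in Q$ on the line of $g$ have $g_z\ne g$.*

We use the discrete Brascamp–Lieb inequality of Christ et al. [7] in its entropic form [4, Theorem 1.8]. Let $\psi_a$ be linear maps on a finite-dimensional space $\mathcal V$ over a finite field, and let $\theta\ge0$. If $\dim\mathcal W\le\theta\sum_a\dim\psi_a(\mathcal W)$ for all subspaces $\mathcal W\subseteq\mathcal V$, then $H(Y)\le\theta\sum_aH(\psi_a(Y))$ for every random variable $Y$ in $\mathcal V$. The Wronskian bound below is due to Guruswami and Kopparty [10]. Combining the two to obtain (6) is an idea of Brakensiek et al. [4], who used it for list recovery.

*Proof.* Let $\mathcal W$ be a space of polynomials of degree less than $2T$, of dimension $e$ with $1\le e\le s$. The Wronskian of a basis has degree less than $2Te$, and a change of basis multiplies it by a nonzero constant. It is not zero: for a basis with distinct degrees, its leading coefficient is a nonzero multiple of the Vandermonde determinant of these degrees, and $|\mathbb F|>2T$.

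Let $e_a=\dim(\mathcal W\cap\ker\psi_a)$. By extending a basis of this intersection, we see that $(X-a)^{(T-e+1)e_a}$ divides the Wronskian. Since $T-e+1\ge T/2$, we get $\sum_ae_a\le4e$. Equivalently,

$$\sum_{a\in[q]}\dim\psi_a(\mathcal W)\ge(q-4)\dim\mathcal W.\tag{5}$$

Let $\mathcal A$ be any nonempty set of at most $s$ such polynomials, and let $Y$ be uniform on $\mathcal A$. By (5), the Brascamp–Lieb inequality applies to the span of $\mathcal A$ with $\theta=1/(q-4)$. It gives

$$\sum_{a\in[q]}H\bigl(Y\mid\psi_a(Y)\bigr)\le4H(Y)=4\log|\mathcal A|.\tag{6}$$

The $a$-th summand is at least the fraction of $g\in\mathcal A$ that share the value $\psi_a(g)$ with another member of $\mathcal A$. So the line of some $g\in\mathcal A$ has at most $4\log|\mathcal A|$ points that lie on the lines of other members.

Now take the set of all polynomials whose lines contain at least two points of $Q$. By the Chinese remainder theorem, two points determine the polynomial. So this set has at most $|Q|^2\le s$ members. Applying the previous paragraph repeatedly, we order them such that each line has at most $j$ points on later lines. Let $g_z$ be the last polynomial whose line contains $z$, and choose $g_z$ arbitrarily if there is none. This proves the claim for the ordered lines. Every other line contains at most one point of $Q$. □

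*Proof (of Lemma 3).* Let $\Omega=[q]^d\times\mathcal R$ and $k=|E|\cdot q^{d-2}$. For $u\in\mathcal R$, write $\varphi_a(u)=\psi_a(X^Tu)$. For every edge $\{i,i'\}$ with $i<i'$, every pair $(u,u')$ allowed on it, every $x^0\in[q]^{[d]\setminus\{i,i'\}}$, and every $b\in\mathcal R$, the family $\mathcal F$ has the member

$$F=\bigl\{\bigl(x,\ b+\varphi_{x_i}(u)+\varphi_{x_{i'}}(u')\bigr):x\in[q]^d\text{ extends }x^0\bigr\}.\tag{7}$$

It has $q^2$ elements. The construction takes FPT time, and $k+m$ is bounded by a function of $d$.

If $(u_1,\dots,u_d)$ satisfies all edges, take $U=\{(x,\sum_i\varphi_{x_i}(u_i)):x\in[q]^d\}$. It has $m$ elements and contains one member for each edge and each $x^0$. So we are in the yes case.

Suppose that no labeling satisfies more than $\delta|E|$ edges, and let $|U|\le m/\eta$. Fix $i$ and all coordinates of $x$ except $x_i$. The corresponding elements of $U$ form a subset of $[q]\times\mathcal R$, to which we apply Lemma 4. For each such element $z$, define $u_i(z)\in\mathcal R$ by $g_z-X^Tu_i(z)\in\mathcal R$. Doing this for all $i$ and all fixings gives every $z\in U$ a labeling $(u_1(z),\dots,u_d(z))$ of its own. Labels outside Σ satisfy no edge.

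Consider $F$ as in (7). We say that $z\in F\cap U$ *agrees* with $F$ if $u_i(z)=u$ and $u_{i'}(z)=u'$. For fixed $x_{i'}$, the elements of $F$ form the line of $b+\varphi_{x_{i'}}(u')+X^Tu$, and symmetrically for fixed $x_i$. So all but $2qj\le\eta q^2/2$ elements of $F\cap U$ agree with $F$.

An element $z$ agrees with at most one member per edge, because $z$ and its labeling determine $u$, $u'$, $x^0$, and $b$. Such a member exists only if the labeling of $z$ satisfies the edge. Hence there are at most $|U|\cdot\delta|E|$ agreeing pairs. The number of members with $|F\cap U|\ge\eta q^2$ is therefore at most

$$\frac{(q^d/\eta)\cdot\delta|E|}{\eta q^2/2}=\eta k.\qquad\square$$

### 4.2 The Reduction

**Theorem 2.** *Assume PIH. Let Γ be a language and $\epsilon>0$ with $\alpha(\Gamma)+\epsilon<1$. Then no FPT algorithm distinguishes instances of Max-CSP(Γ)-CC with $\mathrm{Opt}_K\ge1$ from instances with $\mathrm{Opt}_K\le\alpha(\Gamma)+\epsilon$. In particular, no FPT algorithm achieves a constant ratio above $\alpha(\Gamma)$.*

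*Proof.* It suffices to obtain the bound $\alpha(\Gamma)+O(\epsilon)$ in the no case. We reduce from Lemma 3, with a constant $\eta$ that is chosen last.

*Constants.* We may use the constant 0 in scopes. To remove it, introduce variables $o_{i,b}$ for $i\in[r]$ and $b\in[n_1]$. Replace each constraint by $n_1$ constraints that share its weight equally, where the $b$-th uses $o_{i,b}$ for a constant at position $i$. An assignment of size at most $K$ affects at most $K$ indices $b$. If $W$ is the total weight and $n_1=\lceil KWP_{\max}/\epsilon\rceil$, then the optimum does not decrease and grows by at most $\epsilon$. Below, $W=O(|\mathcal F|+1)$.

*Hubs.* Both of our constructions have a group of *hub variables* for each pair $(z,b)\in\Omega\times[k]$. Both have $K\le\beta km$, with a constant $\beta$ that does not depend on $\eta$. We require $\sqrt\eta\le1/\beta$.

Given an assignment of size at most $K$, call a pair *touched* if its group contains a nonzero variable. Call $F$ *quiet* if at most a fraction $2\sqrt\eta$ of $F\times[k]$ is touched. Let $U$ be the set of all $z$ with at least $\sqrt\eta\,k$ touched pairs. Then $|U|\le\beta m/\sqrt\eta\le m/\eta$, and every $F$ with $|F\cap U|<\eta|F|$ is quiet. Hence

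$$\text{in the no case, all but at most }\eta k\text{ members of }\mathcal F\text{ are quiet.}\tag{8}$$

*Case 1: Γ is anchored.* Fix $w$ and $c$ with $\sum w_\pi I_\pi=1$ and $\Phi(w,c)\le\alpha(\Gamma)+\epsilon$. They can be chosen rational, because $w'\le(1+\xi)w$ and $c\le(1+\xi)c'$ imply $\Phi(w',c')\le(1+\xi)^2\Phi(w,c)$. Put $\kappa=P_{\max}\sum_\pi w_\pi$. Choose a constant integer $n_0$ such that all $c_an_0$ are integers of size at least $r^2/\epsilon$. Let

$$R=n_0\left\lceil\frac{|D^*|(rm+n_0)}{\epsilon}\right\rceil,\qquad K=kR+|D^*|(rkm+n_0).$$

Then $K\le(1+\epsilon)kR\le\beta km$ for a suitable constant $\beta$. The variables are

- a *cloud* $G_a$ of $n_0$ variables for each $a\in D^*$,
- a *cloud* $L_{F,a}$ of $c_aR$ variables for each $F\in\mathcal F$ and $a\in D^*$, and
- hub variables $h(z,b,i,a)$ for $(z,b)\in\Omega\times[k]$, $i\in[r]$, and $a\in D^*$.

For each $F$ and each local pattern $\pi=(P,\sigma,\rho)$, we spread the weight $w_\pi/k$ over $P$-constraints according to the following random scope. Choose $(z,b)\in F\times[k]$ uniformly. Position $i$ receives

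- a uniform variable of $G_{\sigma_i}$ if $\rho(i)=\mathsf G$,
- a uniform variable of $L_{F,\sigma_i}$ if $\rho(i)=\mathsf L$,
- the variable $h(z,b,i,\sigma_i)$ if $\rho(i)=\mathsf H$, and
- the constant 0 if $\sigma_i=0$.

The draws from the clouds are independent, conditioned on being distinct. For each global pattern $\pi$, we spread the weight $w_\pi$ in the same way; no $F$ is needed here. The construction takes FPT time, and $K$ is bounded by a function of $k+m$.

In the yes case, give the value $a$ to $G_a$, to $L_{F,a}$ for $k$ members $F\subseteq U$, and to all $h(z,b,i,a)$ with $z\in U$. This assignment has size at most $K$ and value at least $\sum w_\pi I_\pi=1$.

In the no case, consider any assignment of size at most $K$. Let $p_a$ and $t^F_a$ be the distributions of its values on $G_a$ and $L_{F,a}$. The clouds of $F$ contain $R\cdot|t^F|_c$ nonzero variables, so

$$\sum_F|t^F|_c\le K/R\le(1+\epsilon)k.\tag{9}$$

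Let $\Lambda=\sup_{|t|_c>0}\mathrm{Loc}(p,t)/|t|_c$. Then $\mathrm{Glob}(p)+\Lambda\le\alpha(\Gamma)+\epsilon$. Furthermore, $\mathrm{Loc}(p,t^F)\le\Lambda\cdot|t^F|_c$ for all $F$; if $|t^F|_c=0$, this follows from (2).

Independent draws from the clouds are distinct with probability at least $1-\epsilon/2\ge1/(1+\epsilon)$. As all functions are nonnegative, we may drop the conditioning at the cost of a factor $1+\epsilon$. The global patterns then contribute $\mathrm{Glob}(p)$. For a local pattern, the expected value is $V_\pi(p,t^F)$ if $(z,b)$ is not touched. Otherwise it is at most the right-hand side of (2). So a quiet $F$ contributes at most

$$\frac{|t^F|_c}{k}\left(\Lambda+\frac{2\sqrt\eta\,r\kappa}{c_{\min}}\right).$$

By (8), the other members contribute at most $\eta\kappa$ together. By (9), the total value is at most

$$(1+\epsilon)^2\left(\alpha(\Gamma)+\epsilon+\frac{2\sqrt\eta\,r\kappa}{c_{\min}}+\eta\kappa\right).$$

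For small $\eta$, this is $\alpha(\Gamma)+O(\epsilon)$.

*Case 2: Γ is not anchored.* We extract a conjunction from a minimal positive tuple, as Ghoshal and Lee [9] do in the polynomial-time setting. Take $P\in\Gamma$ that is not 0-valid and $\sigma$ with $P(\sigma)>0$ whose support $J$ consists of passive positions. Choose $\sigma$ such that $J$ is inclusion-minimal. Then $|J|\ge2$, and $P(y)=0$ whenever $\operatorname{supp}y\subsetneq J$. Fix distinct $i_1,i_2\in J$.

We take a cloud $L_F$ of $m$ variables for each $F$, one hub variable $h(z,b)$ for each pair, and one variable $y_i$ for each $i\in J\setminus\{i_1,i_2\}$. Let $K=2km+r$ and $\beta=r+2$. For each $F$, we spread the weight $1/(kP(\sigma))$ uniformly over the $P$-constraints with a variable of $L_F$ at $i_1$, a variable $h(z,b)$ with $z\in F$ at $i_2$, the variables $y_i$ on the rest of $J$, and 0 elsewhere.

In the yes case, we set $k$ clouds, at most $km$ hub variables, and the $y_i$ according to $\sigma$. This gives value at least 1.

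In the no case, let $t_F$ be the fraction of nonzero variables in $L_F$. Then $\sum_Ft_F\le\beta k$. A constraint is positive only if both $i_1$ and $i_2$ hold nonzero variables. By (8), the value is at most $(\eta+2\sqrt\eta\,\beta)P_{\max}/P(\sigma)$, which is at most $\epsilon$ for small $\eta$. □

Theorems 1 and 2 also hold if we ask for *exactly* $K$ nonzero variables. For the lower bound, add $K$ isolated variables. For the algorithm, use exhaustive search if there are fewer than $K(1+\lceil r/\epsilon\rceil)$ variables. Otherwise, take the output of SEARCH and form $\lceil r/\epsilon\rceil$ disjoint blocks of zero variables, each as large as the unused budget. The constraints meeting some block carry at most a fraction $\epsilon$ of the value, and we make this block nonzero.

### 4.3 The Hypothesis Is Necessary

The next proof follows the reduction from valued to ordinary 2-CSPs by Karthik, Lee, and Manurangsi [15].

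**Theorem 3.** *If PIH fails, then for every language Γ and every $\epsilon\in(0,1)$ there is an FPT algorithm that computes a number between $(1-\epsilon)\cdot\mathrm{Opt}_K$ and $\mathrm{Opt}_K$.*

*Proof.* Compute $B=\mathrm{Opt}_{\min\{r,K\}}$ by exhaustive search. If $B=0$, then $\mathrm{Opt}_K=0$. Otherwise put $u=\epsilon B/(K+1)^r$.

In FPT time, we can list colorings of the variables with $K$ colors such that every set of at most $K$ variables is colored injectively by one of them [20]. Fix such a coloring. A *label* of a color is an assignment of size at most one to the variables of this color. For a nonempty set $J$ of at most $r$ colors, let $g_J$ be the total weighted value of the constraints whose scopes have exactly the colors in $J$. It depends only on the labels of $J$, and $0\le g_J\le B$. The value of a labeling is $\sum_Jg_J$.

For each nonzero integer vector $\theta$ with $0\le\theta_J\le B/u$, we build a 2-CSP. It has one vertex per color and $\theta_J$ vertices for each $J$. A vertex for $J$ is labeled with a labeling of $J$ and is adjacent to the colors in $J$. Each of its edges demands consistency and $g_J\ge\theta_Ju$.

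Since PIH fails, some FPT algorithm accepts this 2-CSP if it is satisfiable and rejects it if every labeling violates at least a fraction $\epsilon/r$ of the edges. If it accepts, some labeling violates at most $\epsilon\sum\theta_J$ edges. Then $\mathrm{Opt}_K\ge(1-\epsilon)u\sum\theta_J$. We output the largest lower bound found in this way.

For the right coloring and an optimum labeling, the vector $\theta_J=\lfloor g_J/u\rfloor$ is accepted, and $u\sum\theta_J\ge\mathrm{Opt}_K-\epsilon B$. So the output is at least $(1-\epsilon)^2\,\mathrm{Opt}_K$, and we rescale $\epsilon$. □

## 5 Thresholds of Boolean Languages

Let $D=\{0,1\}$ and let Γ be anchored. A channel is now a single probability, and $|t|_c=t$. Put

$$R_\pi(p,t)=\frac{V_\pi(p,t)}{I_\pi}\quad(\pi\text{ global}),\qquad R_\pi(p,t)=\frac{V_\pi(p,t)}{t\cdot I_\pi}\quad(\pi\text{ local}).$$

These are polynomials, since $V_\pi(p,0)=0$ for local $\pi$. By the minimax theorem, (1) becomes

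$$\alpha(\Gamma)=\max_\mu\ \min_\pi\ \mathbb E_{(p,t)\sim\mu}\,R_\pi(p,t),\tag{10}$$

where $\mu$ ranges over the probability distributions on $[0,1]^2$.

If setting a passive position to zero never decreases a function of Γ, then $p=t=1$ shows $\alpha(\Gamma)=1$. This recovers the existence of approximation schemes for Max-ℓSAT-CC, and it applies to $x\wedge(\overline y\vee\overline z)$. The predicate $x\wedge(y\vee z)$ has no active position, so its threshold is 0.

**Corollary 1.** *If Γ consists of Boolean predicates, then $\alpha(\Gamma)=0$ or $\alpha(\Gamma)\ge\frac12$.*

*Proof.* Let Γ be anchored, and let $\mu$ be uniform on $\{(1,0),(0,0)\}$. Global patterns have $R_\pi(1,0)=1$. For a local pattern, $R_\pi(0,0)$ is the number of active positions with role $\mathsf L$, which is at least 1. □

**Corollary 2.** *Let $\alpha_j$ be the threshold of the single predicate $x\wedge(y\vee\overline{z_1}\vee\dots\vee\overline{z_j})$. Then $\alpha_1=\frac12$ and $\alpha_2=\frac47$, and $\alpha_3\approx0.638$ is irrational.*

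*Proof.* Only $x$ is active. The global pattern with $\sigma=(1,\dots,1)$ has $R_\pi=g(p):=p\,(1-(1-p)p^j)$. All other global patterns have $R_\pi=p\ge g(p)$. The local pattern with $y$ hidden and all $z_i$ global has $R_\pi=1-p^j$. At $t=0$, every local pattern has $R_\pi\ge1-p^j$. So by (10),

$$\alpha_j=\max_\mu\min\bigl\{\mathbb E\,g(p),\ \mathbb E\,(1-p^j)\bigr\}.$$

Let $b_j$ be the minimum of $(1+p^{j+1})/(1+p+\dots+p^{j-1})$ on $[0,1]$, attained at $p_j$. Since $1-g(p)=(1-p)(1+p^{j+1})$, we have

$$g(p)+b_j\,(1-p^j)\le1,$$

with equality at $p_j$ and at 1. Thus $\alpha_j\le1/(1+b_j)$. A mixture of $p_j$ and 1 attains this bound, provided that $1-p_j^j\ge1/(1+b_j)$.

We have $(p_1,b_1)=(0,1)$ and $(p_2,b_2)=(\frac12,\frac34)$, and the proviso holds in both cases. For $j=3$, differentiation shows that $p_3$ is the unique positive root of $2p^5+3p^4+4p^3-2p-1$. It lies between 0.69 and 0.7, and $b_3=4p_3^3/(1+2p_3)>0.55$. So $1-p_3^3>0.65>1/(1+b_3)$. Numerically, $b_3\approx0.566$.

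Suppose that $b_3$ is rational. Then $p_3$ is a double root of the rational polynomial $p^4+1-b_3(1+p+p^2)$, so it has degree at most two over $\mathbb Q$. It is not rational, since the only candidate for a rational root of the quintic in $(0,1)$ is $\frac12$. So the quartic is the square of a monic quadratic. Having no cubic term, it then has no linear term either, which contradicts $b_3>0$. □

## 6 Conclusions

Assuming PIH, the supremum of the ratios that FPT algorithms can achieve for Max-CSP(Γ)-CC is $\alpha(\Gamma)$, for every finite language of nonnegative rational-valued functions over a finite domain. The same quantity (1) describes both the loss of the algorithm and the soundness of the reduction. The loss comes entirely from passive variables that an optimum solution shares among many of its parts.

Three questions remain. For which languages can $\alpha(\Gamma)-\epsilon$ be achieved with an exponent of $N$ that is independent of $\epsilon$? If Γ is not anchored, how fast does the best FPT ratio decay with $K$? And what replaces (1) if every nonzero value has a budget of its own?
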